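# The Length of Universally Strong Selectors at and near Throughput 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

A universally strong selector is a deterministic transmission schedule for $n$ stations in which, whichever $k$ of them are active, each transmits alone in at least an $\epsilon/k$ fraction of the rounds. As $n$ grows, the best possible throughput $\epsilon$ tends to $c_k=(1-1/k)^{k-1}$, which is slightly above $1/e$. We ask how long a schedule must be to come close to this limit.

For $k\ge3$, $\epsilon=(1-\delta)c_k$ and $n\ge(k/\delta)^3$, we show that the shortest length is $k^2\delta^{-2}\log n$ up to a factor $O(\log(k/\delta))$. At $\epsilon=1/e$ we remove this factor for $k^{10}\le n\le\exp(k^\kappa)$, where $\kappa>0$ is an absolute constant: the shortest length is $\Theta(k^4\log n)$. For every fixed $\delta>0$, on the other hand, we construct selectors of length $O(k^2\log n)$ in deterministic polynomial time, and of length $O(k^2)$ when $n=O(k^3)$.

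## 1 Introduction

A transmission schedule fixed without knowledge of the network has two measures of quality. Its throughput determines how much traffic it can carry. Its length determines how long a link must wait before that throughput is guaranteed. Cholvi, Garncarek, Jurdziński and Kowalski [4] introduced *universally strong selectors* as schedules of this kind, and used them to obtain stable packet-oblivious routing in radio networks. Their best injection rate without topological knowledge comes from selectors of throughput $1/e$.

Theorem 1 of [4] states that length $O(k^2\log n)$ suffices for every $\epsilon\le1/e$. Its probabilistic proof contains a factor $(c_k-\epsilon)^{-2}$, which is bounded for fixed $\epsilon<1/e$ but has order $k^2$ at $\epsilon=1/e$. Is this factor a weakness of random schedules, or must every schedule pay it?

The same matrices appear in group testing as superimposed distance codes [8] or error-tolerant disjunct matrices (see [3, 13]). Every positive throughput requires length $\Omega(\min\{n,k^2\log n/\log k\})$ [5, 7]. For $k=2$, the question is essentially that of binary codes of relative distance near $1/2$, whose length is $\Omega(\delta^{-2}\log n/\log(1/\delta))$ for large $n$ [12]. We know of no earlier bound that combines the factors $k^2$, $\delta^{-2}$ and $\log n$. For the related min-wise independent permutations, Alon, Itoh and Nagatani [1] obtained $k^2\delta^{-1}\log n$ and $k\delta^{-2}\log n$ separately, each divided by $\log(1/\delta)$.

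The standard efficient constructions stay well below $1/e$. The one in [4], which is of Kautz–Singleton type [11] (see also [10]), has throughput about $1/(4\log_kn)$. The codes of Porat and Rothschild [14] give length $O(k^2\log n)$, but the usual analysis by pairwise overlaps stops at throughput $1/4$ for large $k$. Bounded independence, as used by Indyk [9], approaches $1/e$ at a polynomial length whose degree grows with the accuracy.

**Our results.** We show that the factor $\delta^{-2}$ is necessary, up to a logarithm, for all $k\ge3$ and $n\ge(k/\delta)^3$. At throughput $1/e$, and for $k^{10}\le n\le\exp(k^\kappa)$, random selectors are optimal up to a constant. Thus Theorem 1 of [4] fails at its endpoint by a factor of order $k^2$. The stability results of [4] are not affected, since they do not depend on the length.

For fixed $\delta$, we match the random length in polynomial time, and beat it when $n=O(k^3)$. The latter construction shows that the logarithmic loss in our general lower bound cannot be removed for all parameters. Table 1 collects these results.

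| Throughput | Range ($k\ge3$) | Length | Theorem |
|---|---|---|---|
| $(1-\delta)c_k$, $\delta$ fixed | $n\ge k$ | $O(k^2\log n)$, in polynomial time | 1 |
| $(1-\delta)c_k$, $\delta$ fixed | $k^2\le n=O(k^3)$ | $\Theta(k^2)$, in polynomial time | 2 |
| $(1-\delta)c_k$ | $n\ge(k/\delta)^3$ | $\Omega\big(k^2\delta^{-2}\log n/\log(k/\delta)\big)$ | 3 |
| $1/e$ | $k^{10}\le n\le\exp(k^\kappa)$ | $\Theta(k^4\log n)$ | 4 |

*Table 1: Bounds on the shortest length.*

Section 2 gives the definitions. Section 3 contains the constructions and Section 4 the lower bounds. Section 5 applies both to routing, and Section 6 lists open problems. The proof of Theorem 4 is in the Appendix.

## 2 Model and Problem Definition

**Selectors.** We use the following notion from [4], always with $n\ge k\ge3$.

**Definition 1.** Sets $T_1,\dots,T_t\subseteq[n]$ form an *$(n,k,\epsilon)$-universally-strong selector* if, for every $S\subseteq[n]$ with $|S|\le k$ and every $a\in S$, at least $\epsilon t/k$ rounds $x\in[t]$ satisfy $T_x\cap S=\{a\}$.

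We call $\epsilon$ the *throughput*, and write $t^*(n,k,\epsilon)$ for the least possible length $t$. Since $\ln(ec_k)=\sum_{i\ge1}\frac1{i(i+1)k^i}$, we have

$$1/e=(1-\delta)c_k\quad\text{for some }\delta\in[1/(3k),\,1/k].\tag{1}$$

**Networks and schedules.** A radio network is a symmetric directed graph whose links carry distinct labels from $[m]$. A link $(u,v)$ is *blocked* by every other link that leaves $v$ or a neighbor of $v$. Let $\Delta\ge2$ bound the number of links that block any one link.

A *link schedule* is a sequence of subsets of $[m]$, chosen knowing only $m$ and $\Delta$. A link with a waiting packet transmits in the rounds that contain its label. The schedule is *$(\rho,T)$-frequent* if, in every such network with all queues nonempty, each link transmits unblocked at least $\rho T$ times in every $T$ consecutive rounds.

**Notation.** Let $f_a(x)$ be the indicator of $a\in T_x$, and let $p(x)=|T_x|/n$. A round is *light* if $p(x)\le2/k$, and *heavy* otherwise. Expectations are uniform unless stated otherwise. For functions on a common domain, $\langle f,g\rangle=\mathbb E fg$ and $\|f\|_i=(\mathbb E|f|^i)^{1/i}$. Implicit constants are absolute, except that they may depend on parameters declared fixed.

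## 3 Selectors close to the maximum throughput

We first recall three known bounds.

**Fact 1.**

1. If $n>k$, every selector has $\epsilon\le c_k/(1-k/n)$.
2. For $0<\delta<1$, $t^*(n,k,(1-\delta)c_k)=O(k^2\delta^{-2}\log n)$.
3. For $\epsilon>0$, $t^*(n,k,\epsilon)=\Omega(\min\{n,k^2\log n/\log k\})$.

For the first, draw $k$ elements independently. A round contains the first and none of the others with probability $p(1-p)^{k-1}\le c_k/k$, and the first differs from the others with probability at least $1-k/n$. The second is what the proof of [4, Theorem 1] gives. The third is the bound for strong selectors [5, 7].

### 3.1 Approaching the maximum throughput in polynomial time

We hash the elements into buckets and run a small selector inside each bucket. Such two-level schemes are common in pseudorandomness (see, e.g., [2]). Here the success rate is a convex function of the bucket load, so it is enough to control collisions of pairs.

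Let $0<\delta\le1/2$ and $\eta=\delta/5$. Let $q$ be the largest power of two not exceeding $1+\eta k$, and put $d=(k-1)/q$. Then $q\ge\eta k/2$ and $1\le d\le2/\eta$.

> **The Two-Level-Selector algorithm.**
>
> 1. Find maps $h_i:[n]\to[q]$ and $g_i:[n]\to[M]$, for $i\in[\ell]$, such that for all $a\ne b$,
> $$\Pr_i[h_i(a)=h_i(b)]\le\frac{1+\eta}q,\qquad\Pr_i[h_i(a)=h_i(b),\ g_i(a)=g_i(b)]\le\frac\eta k.$$
> 2. Find $R_1,\dots,R_s\subseteq[M]$ such that for all $u\in[M]$ and $V\subseteq[M]\setminus\{u\}$ with $|V|\le2d+1$,
> $$\Pr_j[u\in R_j,\ R_j\cap V=\emptyset]\ge\frac{1-\eta}{d+1}\,(1+1/d)^{-|V|}.$$
> 3. Output the $\ell qs$ sets $T_{i,z,j}=\{a:h_i(a)=z,\ g_i(a)\in R_j\}$.

Step 2 has $M^{O(d)}$ constraints. For a random set of density $1/(d+1)$, each of its events has probability $(1+1/d)^{-|V|}/(d+1)\ge e^{-3}/(d+1)$. By Chernoff's bound, $s=O(d^2\eta^{-2}\log M)$ sets suffice. The method of pessimistic estimators [15] finds them in time $M^{O(d)}\mathrm{poly}(1/\eta)$.

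**Lemma 1.** *The output is an $(n,k,(1-\delta)c_k)$-universally-strong selector.*

*Proof.* Put $\gamma(X)=1-(X-d)\ln(1+1/d)$. Since $d\le k-1$, we have $(1+1/d)^{-d}\ge c_k$, and hence $(1+1/d)^{-X}\ge c_k\gamma(X)$. Moreover, $\gamma(X)\le2$ for $X\ge0$, and $\gamma(X)\le0$ for $X\ge2d+1$.

Fix $a\in S$. Let $X_i$ count the other elements of $S$ that agree with $a$ under $h_i$, and let $X_i'$ count those that also agree under $g_i$. The fraction of $j$ for which $T_{i,h_i(a),j}\cap S=\{a\}$ is at least
$$\frac{(1-\eta)c_k}{d+1}\,\big(\gamma(X_i)-2X_i'\big).$$
Indeed, this quantity is nonpositive unless $X_i'=0$ and $X_i\le2d+1$, and in that case Step 2 applies.

By Step 1, $\mathbb E_i\gamma(X_i)\ge1-\eta$ and $\mathbb E_iX_i'\le\eta$. Since $q(d+1)\le(1+\eta)k$, the throughput is at least $(1-\eta)(1-3\eta)c_k/(1+\eta)\ge(1-\delta)c_k$. ∎

**Theorem 1.** *For $0<\delta\le1/2$, an $(n,k,(1-\delta)c_k)$-universally-strong selector of length $O(\delta^{-4}\log(1/\delta)\,k^2\log n)$ can be constructed deterministically in time $(1/\delta)^{O(1/\delta)}+\mathrm{poly}(n,1/\delta)$.*

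*Proof.* Take $M=\lceil4/\eta^2\rceil$. For random maps, the two collision probabilities are $1/q$ and $1/(qM)\le\eta/(2k)$. Step 1 has fewer than $n^2$ constraints, so Chernoff's bound and pessimistic estimators give $\ell=O((q/\eta^2+k/\eta)\log n)$ in polynomial time. The bound on $\ell qs$ follows from $qd\le k$ and $d\le2/\eta$. ∎

### 3.2 Selectors of quadratic size

**Theorem 2.** *Fix $0<\delta\le1/2$ and $C\ge1$. If $k^2\le n\le Ck^3$, then $t^*(n,k,(1-\delta)c_k)=\Theta(k^2)$, and a selector of this length can be constructed in polynomial time.*

*Proof.* The lower bound is Fact 1. For the upper bound, let $r$ be the least power of two with $r\ge1+1/\eta$. Let $Q$ be the least power of two with $Q\ge2k/\eta$ and $qQ^2\ge n$. Then $r<Q=O(k)$.

Denniston [6] constructs, for powers of two $2\le r<Q$, an explicit set $\mathcal P\subseteq\mathbb F_Q^2$ of $(r-1)Q+r$ points with at most $r$ on any line. Write $\mathbb F_Q=V_1\oplus V_2$ over $\mathbb F_2$, with $|V_1|=q$ and $|V_2|=M=O(1)$. Name the elements by distinct triples $(a_0,a_1,a_2)\in V_1\times\mathbb F_Q^2$. For $i=(u,v)\in\mathcal P$, let $h_i(a)\in V_1$ and $g_i(a)\in V_2$ be the components of $a_0+a_1u+a_2v$.

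Two triples that differ only in $a_0$ never collide under $h_i$. For any other pair, the difference of the two affine functions takes each value on a line. The two probabilities in Step 1 are therefore at most $rM/|\mathcal P|\le(1+\eta)/q$ and $r/|\mathcal P|\le\eta/k$. Finally, $\ell=O(k)$ and $s=O(1)$. ∎

## 4 Optimality of random selectors

### 4.1 A lower bound for every throughput

We would like to say that, in a nearly optimal selector, no two elements share more than $1+O(\delta)$ times the average number of rounds. The definition does not give this directly, since one competitor accounts for only about a $1/k$ share of an element's collisions. The next lemma obtains it after a small reweighting, which comes from the worst distribution of competitors.

**Lemma 2.** *Let $\delta$ be at most a small absolute constant, let $n\ge(k/\delta)^3$, and consider an $(n,k,(1-\delta)c_k)$-universally-strong selector. The fraction of heavy rounds is $O(\delta)$. Moreover, there are a set $A\subseteq[n]$ with $|A|\ge n/2$ and, for $a\in A$, functions $F_a:[t]\to\{0,k\}$ and $\zeta_a:[t]\to[-\frac14,\frac14]$ such that, with $N_a=(1+\zeta_a)F_a$:*

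- *(a) $F_a\le kf_a$, $F_a$ vanishes on heavy rounds, and $\mathbb E_x(kf_a-F_a)\mathbf 1_{\rm light}=O(\delta)$;*
- *(b) $1/3\le\mathbb E_xF_a\le8$ and $\mathbb E_xF_a\zeta_a^2=O(\delta)$;*
- *(c) $\langle N_a-1,N_b-1\rangle\le O(\delta)$ for all distinct $a,b\in A$.*

*Proof.* Put $\psi(y)=(1-y)^{k-1}$ and $\omega(y)=(1-y)^{k-2}$.

*The worst distribution.* For a distribution $\nu$ on $[n]\setminus\{a\}$, let $y(x)=\nu(T_x)$. Drawing $k-1$ competitors independently from $\nu$ shows that
$$\mathbb E_x\,kf_a\psi(y)\ge(1-\delta)c_k.\tag{2}$$
Let $y_a$ correspond to a $\nu$ that minimizes the left side. Its derivative towards any point mass is nonnegative, so
$$\mathbb E_x\,f_a\,\omega(y_a)(f_b-y_a)\le0\qquad(b\ne a).\tag{3}$$
Averaging over all $b\in[n]$ gives $\mathbb E_xf_a\omega(y_a)(p-y_a)\le1/n$.

Define the nonnegative quantities
$$D(p,y)=\psi(p)-\psi(y)+(k-1)\omega(y)(p-y),\qquad s(p)=c_k-kp\,\psi(p).$$
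Combining the last inequality with (2), and averaging over $a$, we get
$$\mathbb E_xs(p)+\mathbb E_{a,x}\,kf_aD(p,y_a)\le\delta c_k+k^2/n\le2\delta.\tag{4}$$

*The value $y_a$ is usually close to $1/k$.* Write $\lambda=kp$ and $z=ky$. We have
$$s(p)\ge c_k(1-\lambda e^{1-\lambda})=\Omega(\min\{1,(\lambda-1)^2\}),$$
so (4) bounds the fraction of heavy rounds. Let $\chi(p,y)=\min\{1,(z-1)^2\}$ if $\lambda\le2$, and $\chi(p,y)=(1+z)\omega(y)$ otherwise. We claim that
$$\lambda\chi=O(\lambda D+s).\tag{5}$$
There are three cases.

- If $\lambda\le2$, write $D$ as the integral of $\psi''(u)|p-u|$ over the interval between $y$ and $p$. Since $\psi''(u)=\Omega(k^2)$ for $u\le5/(2k)$, we get $D=\Omega(\min\{1,(z-\lambda)^2\})$. With the bound on $s$, this gives (5).
- If $2<\lambda\le2z+6$, then $\omega(y)\le e^{-z/3}$ gives $\lambda\chi=O(1)=O(s)$.
- If $\lambda>2z+6$, then $D\ge\omega(y)(\frac23(\lambda-z)-1)\ge\frac23\chi$.

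Averaging (5) over $a\in T_x$ and then over $x$ yields $\mathbb E_{a,x}kf_a\chi(p,y_a)=O(\delta)$.

*The functions.* Say that $a$ *keeps* round $x$ if $x$ is light and $|ky_a(x)-1|\le1/4$. Put $r_a=(\omega(y_a)/\omega(1/k))^{1/2}$. On kept rounds let $F_a=kf_a$ and $\zeta_a=r_a-1$, so that $|\zeta_a|\le|ky_a-1|$. On other rounds let both be zero.

By Markov's inequality, at least half of the elements satisfy both $\mathbb E_xkf_a\chi(p,y_a)=O(\delta)$ and $\mathbb E_xF_a\le8$. These form $A$. A light round that is not kept has $\chi\ge1/16$, which proves (a). Every round that is not kept has $\psi(y_a)=O(\chi)$, so (2) gives $\mathbb E_xF_a\ge1/e-O(\delta)$. Since also $\zeta_a^2\le\chi$, (b) follows.

*Inner products.* Let $\beta_a=\mathbb E_x\,k^2f_ar_a^2y_a$. By (3) and $2r_ar_b\le r_a^2+r_b^2$, we have $\langle N_a,N_b\rangle\le(\beta_a+\beta_b)/2$. For (c), it is thus enough to show that $\beta_a-2\mathbb E_xN_a+1\le O(\delta)$. By (2), this quantity is at most
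$$\delta+\mathbb E_x\,kf_a\Big[\psi(y_a)/c_k+ky_ar_a^2-2r_a\mathbf 1_{\rm kept}\Big].$$
On kept rounds, view the bracket as a function of $z=ky_a$. It vanishes at $z=1$, its derivative there is $-1+(1+2r')-2r'=0$, and its second derivative is bounded. So it is $O(\chi)$. On the other rounds it is $O((1+z)\omega(y_a))=O(\chi)$. This proves (c). ∎

**Lemma 3.** *In the setting of Lemma 2, let $g(a,b)=\langle N_a-1,N_b-1\rangle$ on $A\times A$. If $J$ is odd and $n\ge(k/\delta)^J$, then $\|g\|_J=O(\delta)$, uniformly in $J$.*

*Proof.* We have $\mathbb Eg^J=\|\mathbb E_a(N_a-1)^{\otimes J}\|_2^2\ge0$, so $\mathbb E|g|^J\le2\,\mathbb E\max\{g,0\}^J$. The diagonal has measure at most $2/n$, and $g=O(k)$ there by (b). Off the diagonal, use (c). ∎

**Theorem 3.** *For $k\ge3$, $0<\delta<1$ and $n\ge(k/\delta)^3$,*
$$t^*(n,k,(1-\delta)c_k)=\Omega\left(\frac{k^2}{\delta^2}\cdot\frac{\log n}{\log(k/\delta)}\right).$$

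*Proof.* By Fact 1, we may assume that $\delta$ is below a small absolute constant. Let $J=2i+1\ge3$ be the largest odd integer with $n\ge(k/\delta)^J$.

Welch's bound [16] states that two independent uniform members $u,u'$ of a finite family of unit vectors in $\mathbb R^t$ satisfy $\mathbb E\langle u,u'\rangle^{2i}\ge\binom{t+i-1}i^{-1}$. By Lemma 2(b), $\|N_a-1\|_2^2=\Omega(k)$. Hence
$$O(\delta)\ge\|g\|_{2i}\ge\Omega(k)\sqrt{\frac i{e(t+i)}},$$
and so $t=\Omega(ik^2/\delta^2)$. ∎

### 4.2 The exact order at throughput 1/e

By (1), Theorem 3 gives $t^*(n,k,1/e)=\Omega(k^4\log n/\log k)$ for all $n\ge k^6$. For fixed $\delta$ and $n=\lceil(k/\delta)^3\rceil$, Theorem 2 shows that the denominator in Theorem 3 is needed. At throughput $1/e$ it can be removed.

**Theorem 4.** *There is an absolute constant $\kappa>0$ such that, whenever $k^{10}\le n\le\exp(k^\kappa)$,*
$$t^*(n,k,1/e)=\Theta(k^4\log n).$$

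*Proof.* See Appendix B. ∎

The proof uses dependent competitors. Half of them are random. The others are biased towards elements that overlap unusually little with the first half, within the rounds of $a$. A rank argument shows that these overlaps must fluctuate, and Lemma 3 is used to show that the fluctuations are not confined to rare pairs. The bias then lowers the throughput by $\Omega(k\sqrt{(\log n)/t})$, whereas the selector has only $O(1/k)$ to spare.

## 5 Consequences for local-knowledge routing

The USS-plus-LIS algorithm of [4] repeats an $(m,\Delta+1,\epsilon)$-universally-strong selector and serves the oldest packet in each queue. By [4, Theorem 3], its queues stay bounded if $\rho<\epsilon/(\Delta+1)$ and, for some constant $b$, at most $\rho T+b$ of the packets injected in any $T$ rounds use any one link. Theorem 1 therefore gives the following.

**Corollary 1.** *For every fixed $\delta>0$, there is a link schedule of period $O(\Delta^2\log m)$, computable in deterministic polynomial time, with which USS-plus-LIS is stable for all $\rho<\frac{1-\delta}{e(\Delta+1)}$.*

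The last $\delta$ of guaranteed service is expensive for every link schedule, periodic or not.

**Corollary 2.** *Let $k=\Delta+1$ be even and $k^{10}\le m\le\exp(k^\kappa)$. The least $T$ for which a $(\frac1{ek},T)$-frequent link schedule exists is $\Theta(\Delta^4\log m)$.*

*Proof.* Repeating a selector gives the upper bound. Conversely, a star with $k/2$ leaves has $k$ links, and a link into its center is blocked by all the others. Any $k$ labels can be placed on this star in any order. So the first $T$ rounds form an $(m,k,1/e)$-universally-strong selector, and Theorem 4 applies. ∎

## 6 Conclusions and future work

For $n\ge(k/\delta)^3$, the length of a selector is governed by $k^2\delta^{-2}\log n$, up to a factor $O(\log(k/\delta))$. We closed this gap at throughput $1/e$ for $k^{10}\le n\le\exp(k^\kappa)$, where the upper bound is right, and for fixed $\delta$ with $n=O(k^3)$, where the lower bound is right.

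It remains open whether Theorem 4 holds for all larger $n$, and whether Theorem 2 extends to every $n$ polynomial in $k$. Our construction takes exponential time when $\delta$ has order $1/k$, so reaching throughput exactly $1/e$ in deterministic polynomial time is also left open.

## Appendix A: Auxiliary Lemmas

Throughout, $k$ is large, $n\ge k^{10}$ and $L=\ln n\le k^\kappa$. We are given an $(n,k,1/e)$-universally-strong selector of length $t\le k^4L$. The notation $\tilde O$ hides a fixed power of $L$, and $\kappa$ is chosen so that each such power is at most $k^{1/100}$.

Apply Lemma 2 with $\delta=1/k$. From now on, $a,b,c$ range over $A$. Let $j\ge4$ be the largest even integer with $n\ge k^{2(j+1)}$, and put $h=(j\ln k)/200$. Then $h=\Theta(L)$ and $h\le L$.

A *kernel* is a symmetric function $K(b,c)$, regarded also as the operator $u\mapsto\mathbb E_cK(\cdot,c)u(c)$. Thus $\|K\|_2$ is its Hilbert–Schmidt norm. We write $\|K\|_S=(\operatorname{tr}K^4)^{1/4}$ for its Schatten 4-norm, and use the following standard facts, also for kernels on rounds.

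- If $0\preceq K\preceq K'$ and $i$ is even, then $\|K\|_i\le\|K'\|_i$. Indeed, entrywise products of positive semidefinite kernels have nonnegative mean.
- $\|K\|_{\rm op}\le\max_b\mathbb E_c|K(b,c)|$ (Schur's test), and $\|K\|_S^4\le\|K\|_{\rm op}^2\|K\|_2^2$.
- If $P$ is the projection onto functions of mean zero, then $\|PKP\|_i\le4\|K\|_i$.

Put $\bar F=\mathbb E_bF_b\le4$ and $\bar N=\mathbb E_bN_b\le5$. Let $Y_b=F_b-\bar F$, $\tilde Y_b=N_b-\bar N$ and $Z_b=N_b-F_b$. Write $\Sigma_F(x,x')$, $\Sigma_N(x,x')$ and $\Sigma_Z(x,x')$ for the covariances of $F_b$, $N_b$ and $Z_b$ over $b$. Finally, let
$$W(x_1,\dots,x_i)=\mathbb E_aF_a(x_1)\cdots F_a(x_i)\le4k^{i-1}.$$
Lemma 3 and centering give, for even $i\le j$,
$$\mathbb E_{x_1,\dots,x_i}\big(\mathbb E_b\tilde Y_b(x_1)\cdots\tilde Y_b(x_i)\big)^2=\mathbb E_{b,c}\langle\tilde Y_b,\tilde Y_c\rangle^i\le O(1/k)^i.\tag{6}$$

**Lemma 4.** *The norms $\|\Sigma_F\|_2$, $\|\Sigma_N\|_2$ and $\|\Sigma_Z\|_2$ are $O(1/k)$. There is a set $X$ of rounds with $\mathbb E_x\mathbf 1_X\bar F^2\ge1/10$ such that every $x\in X$ satisfies*
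$$\mathbb E_{x'}W(x,x')^2\,\mathbf 1[W(x,x')>32]=O(k^{-2}),\qquad\Sigma_Z(x,x)=O(1).\tag{7}$$

*Proof.* The bound on $\Sigma_N$ is (6). Let $U(x,x')=\mathbb E_bZ_b(x)Z_b(x')$. By Cauchy–Schwarz,
$$U(x,x')^2\le W(x,x')\,\mathbb E_b\big[(F_b\zeta_b^2)(x)\,(F_b\zeta_b^2)(x')\big].$$
So, by Lemma 2(b), the pairs with $W\le80$ contribute $O(k^{-2})$ to $\|U\|_2^2$. On the other pairs, $|U|\le W/16\le\frac9{16}W-25\le\Sigma_N$. Hence $\|U\|_2=O(1/k)$. Now use $\Sigma_Z\preceq U$ and $\Sigma_F\preceq2\Sigma_N+2\Sigma_Z$.

If $W>32$, then $W\le2\Sigma_F$. Also $\Sigma_Z(x,x)\le k\,\mathbb E_bF_b\zeta_b^2$. Thus both bounds in (7) hold on average over $x$. With large enough constants, they fail on an arbitrarily small constant fraction of the rounds. This suffices, because $\mathbb E_x\bar F^2\ge1/9$ and $\bar F\le4$. ∎

For each $a$, define the kernels
$$\tau(b,c)=\mathbb E_xF_aY_bY_c,\qquad\tau^0(b,c)=\mathbb E_x\mathbf 1_XF_aY_bY_c,\qquad\tilde\tau(b,c)=\mathbb E_x\mathbf 1_XF_a\tilde Y_b\tilde Y_c.$$
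They are positive semidefinite, and have rank at most $8t/k$ by Lemma 2(b).

**Lemma 5.** *A constant fraction of the elements $a\in A$, which we call good, satisfy all of the following.*

1. *$\|\tau\|_2^2$ and $\|\tilde\tau\|_2^2$ are $O(1/k)$, and $\|\tilde\tau\|_j=O(1)$.*
2. *$\|\tilde\tau\|_4^4$ and $\|\tilde\tau-\tau^0\|_2^2$ are $O(k^{-5/4})$.*
3. *$\tilde\tau=\tau_1+\tau_2$, where $\tau_1,\tau_2\succeq0$, $\|\tau_1\|_{\rm op}=O(k^{-5/4})$ and $\|\tau_2\|_2^2=O(k^{-7/4})$.*
4. *$\mathbb E_b\tilde\tau(b,b)\ge k/40$. Also, $\tilde\tau(b,b)=O(k)$ for $b\ne a$, and $\tilde\tau(a,a)=O(k^2)$.*

*Proof.* By Markov's inequality, it is enough to prove items 1–3 on average over $a$ (using $j$-th powers for $\|\tilde\tau\|_j$), and item 4 for a constant fraction of $a$.

*Item 1.* For even $i\le j$,
$$\mathbb E_a\|\tilde\tau\|_i^i=\mathbb E_{x_1,\dots,x_i}\mathbf 1_{X^i}\,W(x_1,\dots,x_i)\big(\mathbb E_b\tilde Y_b(x_1)\cdots\tilde Y_b(x_i)\big)^2.\tag{8}$$
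By (6), this is at most $O(1)^i/k$. Likewise, $\mathbb E_a\|\tau\|_2^2=\mathbb EW\Sigma_F^2=O(1/k)$.

*Item 2.* Take $i=4$ in (8). The tuples with $W\le k^{11/4}$ contribute $O(k^{-5/4})$ by (6). Every other tuple has $W(x_1,x_l)>k^{3/4}$ for $l=2,3,4$. By (7), these tuples have measure $O(k^{-21/2})$. The integrand is $O(k^9)$, so they contribute $O(k^{-3/2})$.

Next, write $\tilde Y_b\tilde Y_c-Y_bY_c=(\tilde Y_b-Y_b)\tilde Y_c+Y_b(\tilde Y_c-Y_c)$. This gives
$$\mathbb E_a\|\tilde\tau-\tau^0\|_2^2\le2\,\mathbb E_{x,x'}\mathbf 1_{X^2}\,W\,\Sigma_Z\,(\Sigma_N+\Sigma_F),$$
with pointwise products. The pairs with $W\le k^{3/4}$ contribute $O(k^{-5/4})$ by Lemma 4. By (7), the others have measure $O(k^{-7/2})$, and the integrand is $O(k^2)$.

*Item 3.* The nonzero eigenvalues of $\tilde\tau$ are those of the kernel $\Sigma_N$ on the rounds, with round $x$ given mass $\mathbf 1_X(x)F_a(x)/t$. Split this kernel according to whether $W>k^{1/4}$.

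On the part with $W>k^{1/4}$ we have $|\Sigma_N|=O(W)$. Schur's test and (7) bound its operator norm by some $\beta=O(k\cdot k^{-2}\cdot k^{-1/4})$. The squared Hilbert–Schmidt norm of the other part has mean at most $k^{1/4}\|\Sigma_N\|_2^2=O(k^{-7/4})$ over $a$.

Let $\tau_2$ be the spectral part of $\tilde\tau$ with eigenvalues above $2\beta$, and let $\tau_1$ be the rest. By Weyl's inequality, each eigenvalue above $2\beta$ is at most twice the corresponding eigenvalue of the part with $W\le k^{1/4}$. This bounds $\|\tau_2\|_2$.

*Item 4.* We have $\tilde\tau(b,b)\le O(k)\langle F_a,F_b\rangle+O(1)$. By Lemma 2, $\langle F_a,F_b\rangle$ is $O(1)$ for $b\ne a$ and $O(k)$ for $b=a$. Also,
$$\mathbb E_{a,b}\tilde\tau(b,b)\ge\mathbb E_x\mathbf 1_X\bar F\big(\tfrac9{16}k\bar F-25\big)\ge k/20.$$
Since $\mathbb E_b\tilde\tau(b,b)=O(k)$ for every $a$, it is at least $k/40$ for a constant fraction of them. ∎

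The next lemma provides the bias for the competitors.

**Lemma 6.** *For every good $a$, there is a kernel $H$ with the following properties.*

1. *$|H|\le1$, and every $b$ satisfies $\mathbb E_cH(b,c)=0$ and $\mathbb E_cH(b,c)^2\le h/k$.*
2. *The kernel $K(b,b')=\mathbb E_cH(b,c)H(b',c)$ has $\|K\|_2=\tilde O(k^{-7/4})$ and $\|K\|_j=\tilde O(k^{-9/8})$.*
3. *For every $w:[t]\to[e^{-6},1]$, the kernel $\tau^w(b,c)=\mathbb E_xwF_aY_bY_c$ satisfies $\langle H,\tau^w\rangle=\Omega(k\sqrt{h/t})$.*

*Proof.* Put $\sigma_0^2=k^3/t\ge1/(kL)$, and let $u>0$ be a small constant. By Markov's inequality, there is a set $G_0\subseteq A$ of measure at least $1-u$ whose elements satisfy
$$\|\tilde\tau(b,\cdot)\|_2^2=O(1/k),\quad\|\tilde\tau(b,\cdot)\|_4^4=O(k^{-5/4}),\quad\|\tau_2(b,\cdot)\|_2^2=O(k^{-7/4}).\tag{9}$$
For $G\subseteq G_0$, let $\tilde\tau_G=\mathbf 1_{G\times G}\tilde\tau$ and $\mu(G)=\|\tilde\tau_G\|_2^2$. Choose $G$ to maximize
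$$\frac{|G|}{|A|}+\frac{u\sigma_0^2}{\mu(G)+\sigma_0^2},$$
and write $\mu=\mu(G)$.

Comparison with $G_0$ shows that $G$ has measure at least $1-2u$. For small $u$, Lemma 5(4) then gives $\operatorname{tr}\tilde\tau_G\ge k/80$. The rank is at most $8t/k$, so Cauchy–Schwarz on the eigenvalues gives $\mu=\Omega(\sigma_0^2)$.

Removing $b$ from $G$ lowers $\mu$ by at least $\|\tilde\tau_G(b,\cdot)\|_2^2/|A|$. By maximality, every $b$ therefore satisfies
$$\|\tilde\tau_G(b,\cdot)\|_2\le\sigma:=\frac{\mu+\sigma_0^2}{\sqrt u\,\sigma_0}=\Theta(\mu/\sigma_0).$$

Let $\Gamma$ consist of the entries of $\tilde\tau_G$ that exceed $1/(4L)$ in absolute value, with zeros elsewhere. Set
$$\hat\tau=\tilde\tau_G-\Gamma,\qquad\theta=\frac{\sqrt{h/k}}{2\sigma}\le L,\qquad H=\theta P\hat\tau P.$$
Item 1 follows, since this centering multiplies the largest entry by at most four and the largest row norm by at most two.

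By the fourth-moment bound in (9), both $\|\Gamma(b,\cdot)\|_1$ and $\|\Gamma(b,\cdot)\|_2^2$ are $\tilde O(k^{-5/4})$ for every $b$. Hence $\|\Gamma\|_S^4=\tilde O(k^{-15/4})$. Lemma 5 gives $\|\tilde\tau\|_S^4=O(k^{-7/2})$. Projections do not increase $\|\cdot\|_S$, so $\|K\|_2=\|H\|_S^2=\tilde O(k^{-7/4})$.

Let $\Pi$ be multiplication by $\mathbf 1_G$. By (9), the rows of $\Pi\tau_1\Pi$ have norm $O(k^{-1/2})$, and those of $\hat\tau-\Pi\tau_1\Pi$ have norm $\tilde O(k^{-5/8})$. So $\hat\tau P\hat\tau$ differs entrywise by $\tilde O(k^{-9/8})$ from $\Pi K_1\Pi$, where $K_1=\tau_1\Pi P\Pi\tau_1$. As operators,
$$0\preceq K_1\preceq\tau_1^2\preceq\|\tau_1\|_{\rm op}\,\tilde\tau,$$
and so $\|K_1\|_j=O(k^{-5/4})$. Since $K=\theta^2P(\hat\tau P\hat\tau)P$, item 2 follows.

Finally, $P\tau^wP=\tau^w$ and $e^{-6}\tau^0\preceq\tau^w\preceq\tau$. Using $\tilde\tau_G\succeq0$ and then Lemma 5,
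$$\langle H,\tau^w\rangle\ge\theta\big(e^{-6}\langle\tilde\tau_G,\tau^0\rangle-\|\Gamma\|_2\|\tau\|_2\big)\ge\theta\big(e^{-6}\mu-\tilde O(k^{-9/8})\big).$$
As $\mu=\Omega(1/(kL))$, this is $\Omega(\theta\mu)=\Omega(\sigma_0\sqrt{h/k})$, which is item 3. ∎

## Appendix B: Proof of Theorem 4

**Theorem 4.** *There is an absolute constant $\kappa>0$ such that $t^*(n,k,1/e)=\Theta(k^4\log n)$ whenever $k^{10}\le n\le\exp(k^\kappa)$.*

*Proof.* The upper bound follows from Fact 1 and (1). For the lower bound, Theorem 3 covers bounded $k$, and there is nothing to prove if $t>k^4L$. So we are in the setting of Appendix A.

*The competitors.* Let $k_0=\lfloor k/2\rfloor$ and $k_1=k-1-k_0$. Draw $a,b_1,\dots,b_{k_0}$ independently and uniformly from $A$. Take $H$ from Lemma 6 if $a$ is good, and $H=0$ otherwise. Put
$$\Lambda_b=\prod_{i\le k_0}\big(1-H(b,b_i)\big)\ge0,\qquad\bar\Lambda=\mathbb E_b\Lambda_b,\qquad\alpha=1/\max\{1,\bar\Lambda\}.$$
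Then $1+\alpha(\Lambda_b-\bar\Lambda)$ is a probability density with respect to the uniform measure on $A$. Draw the remaining competitors $b_{k_0+1},\dots,b_{k-1}$ independently from it. Let
$$\Psi=\mathbb E_xF_a\prod_{i<k}(1-F_{b_i}/k),\qquad\Psi_0(a)=\mathbb E_xF_a(1-\bar F/k)^{k-1}.$$

*What the selector guarantees.* With probability at least $1-2k/|A|$, no competitor equals $a$. In that case,
$$1/e\le\Psi+\mathbb E_x(kf_a-F_a)\prod_{i\le k_0}(1-f_{b_i}).$$
The last term has expectation $O(1/k)$. On light rounds, this is Lemma 2(a). A heavy round that contains a fraction $v$ of $A$ contributes $kv(1-v)^{k_0}=O(1)$, and such rounds have measure $O(1/k)$. On the other hand, $\mathbb E_a\Psi_0(a)\le c_k=1/e+O(1/k)$. Therefore
$$\mathbb E[\Psi_0(a)-\Psi]\le O(1/k).\tag{10}$$

If $a$ is not good, then $\mathbb E[\Psi\mid a]=\Psi_0(a)$. From now on fix a good $a$. A plain $\mathbb E$ averages over the competitors.

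*Second moments.* We have $\mathbb E\Lambda_b=1$, and the covariance of $\Lambda_b$ and $\Lambda_{b'}$ is
$$R(b,b')=(1+K(b,b'))^{k_0}-1.$$
By Lemma 6(2) and Markov's inequality, the pairs with $|kK|>1$ have measure at most
$$\min\{k^{-j/10},\tilde O(k^{-3/2})\}\le k^{-j/100}\,\tilde O(k^{-27/20})=e^{-2h}\,\tilde O(k^{-27/20}).$$
On these pairs, $|R|$ and $|R-k_0K|$ are at most $2e^h$, because $|kK|\le h$. On the other pairs, $|R|\le2|kK|$ and $|R-k_0K|\le|kK|^2$. Since $K$ has mean zero, both $\|R\|_2^2$ and the mean of $R$ are $O(k^{-5/4})$.

Let $\xi(x)=\mathbb E_b\Lambda_bY_b(x)=\mathbb E_b(\Lambda_b-1)Y_b(x)$. We obtain
$$\mathbb E(\bar\Lambda-1)^2=O(k^{-5/4}),\qquad\mathbb E\,\mathbb E_xF_a\xi^2=\langle\tau,R\rangle=O(k^{-9/8}).\tag{11}$$

*The effect of the bias.* For an integer $1\le i\le k$ and $u,u+v\in[0,k]$, Taylor's theorem gives
$$\Big(1-\frac{u+v}k\Big)^i=\Big(1-\frac uk\Big)^i-\frac ik\Big(1-\frac uk\Big)^{i-1}v+\vartheta v^2,\qquad0\le\vartheta\le1.\tag{12}$$
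For $l=0,1$, put $w_l=\frac{k_l}k(1-\bar F/k)^{k_l-1}\le1$. Let $U=\prod_{i\le k_0}(1-F_{b_i}/k)$.

Given the first group of competitors, each member $b$ of the second has $F_b$ of mean $\bar F+\alpha\xi$. By (12),
$$\mathbb E\Psi\le\Psi_0(a)-\mathbb E\,\alpha\,\mathbb E_xF_aw_1U\xi+\mathbb E\,\mathbb E_xF_a\xi^2.$$
Since $|1-\alpha|\le|\bar\Lambda-1|$, Cauchy–Schwarz and (11) show that replacing $\alpha$ by $1$ costs $O(k^{-19/16})$. Hence
$$\Psi_0(a)-\mathbb E\Psi\ge\mathbb E_xF_aw_1\,\mathbb E[U\xi]-O(k^{-9/8}).\tag{13}$$

Let $\phi_b=\mathbb E_cH(b,c)Y_c$. Note that $\bar F-\phi_b=\mathbb E_c(1-H(b,c))F_c$ lies in $[0,k]$. By the independence of the first group,
$$\mathbb E[U\xi]=\mathbb E_bY_b\Big(1-\frac{\bar F-\phi_b}k\Big)^{k_0}\ge w_0\,\mathbb E_bY_b\phi_b-4\,\mathbb E_b\phi_b^2.$$
The inequality uses (12), $\mathbb E_bY_b=0$ and $Y_b\ge-4$.

For large $k$, the function $w=w_0w_1$ takes values in $[e^{-6},1]$. Substituting into (13), and applying Lemmas 5 and 6, we get
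$$\Psi_0(a)-\mathbb E\Psi\ge\langle H,\tau^w\rangle-4\langle K,\tau\rangle-O(k^{-9/8})\ge\Omega\big(k\sqrt{h/t}\big)-O(k^{-9/8}).$$

A constant fraction of the elements $a$ are good, so (10) forces $k\sqrt{h/t}=O(1/k)$. Thus $t=\Omega(k^4h)=\Omega(k^4\log n)$. ∎
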